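\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\def\bA{\mathbf{A}} \def\bI{\mathbf{I}} \def\bM{\mathbf{M}}
\def\bP{\mathbf{P}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
\def\be{\mathbf{e}} \def\bff{\mathbf{f}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}}
\def\bphi{\boldsymbol{\phi}}
\def\calC{\mathcal{C}} \def\calK{\mathcal{K}} \def\calL{\mathcal{L}}

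\title{On the Rank Needed for Socially Fair Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Socially fair low-rank approximation asks for a $k$-dimensional subspace that minimizes the largest squared reconstruction error over $\ell$ groups. Since the problem is hard to approximate, Song, Vakilian, Woodruff, and Zhou studied bicriteria algorithms, which may output a subspace of larger dimension. In this paper, we determine up to a constant factor how much larger it must be. We show that under the exponential time hypothesis, no polynomial-time algorithm achieves a $(1+\eps)$-approximation with $\beta k$ dimensions for any constant $\beta<\frac{1}{4\eps}$, even when every group is a single row. On the other hand, $\left(1+\frac1\eps\right)k$ dimensions suffice by a standard rounding argument. Our lower bound on the runtime is quasi-polynomial, and this is unavoidable: in quasi-polynomial time, $(1+\eps)k$ dimensions suffice.
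\end{abstract}

\section{Introduction}
Many learning pipelines begin by projecting their data onto a low-dimensional subspace. When the quality of the subspace is measured by its total squared error, the singular value decomposition gives the best choice for every dimension. However, a small total error says little about the error on any particular sub-population.

\paragraph{Socially fair approximation.}
The socially fair objective instead measures the error of the group that is served worst. The input consists of matrices $\bA^{(1)},\ldots,\bA^{(\ell)}$, each with $d$ columns, and a rank parameter $k$. For a subspace $U\subseteq\mathbb{R}^d$ with orthogonal projection $\bP_U$, let
\[
\cost(U)=\max_{i\in[\ell]}\|\bA^{(i)}-\bA^{(i)}\bP_U\|_F^2,
\qquad
\OPT_k=\min_{\dim U\le k}\cost(U).
\]
This is the square of the objective of Song, Vakilian, Woodruff, and Zhou~\cite{SVWZ24}. We call $U$ a \emph{$\lambda$-approximation of rank $t$} if $\dim U\le t$ and $\cost(U)\le\lambda\cdot\OPT_k$.

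\paragraph{Bicriteria algorithms.}
For $t=k$, every constant-factor approximation is NP-hard~\cite[Theorem 1.1]{SVWZ24}. The same paper therefore gives a polynomial-time algorithm of rank $t=O(k(\log\log k)(\log^2 d))$. Its approximation factor for the unsquared objective is $\ell^c\,2^{1/c}\cdot O(k(\log\log k)(\log d))$, where $c\in(0,1)$ is a parameter~\cite[Theorem 1.4]{SVWZ24}.

The lower bounds of \cite{SVWZ24} do not limit how far this algorithm can be improved. They come from fitting a hyperplane, so a single additional dimension brings the cost of their instances down to zero. In particular, they are consistent with a polynomial-time approximation scheme of rank $2k$. We ask what rank a polynomial-time $(1+\eps)$-approximation actually needs.

\subsection{Our Contributions and Technical Overview}
We show that the answer is $\Theta(k/\eps)$. Throughout, $N$ denotes the bit length of the input.

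\paragraph{Lower bound.}
Our main result is the following.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\beta\ge1$, $1\le\lambda<1+\frac{1}{4\beta}$, and $\delta\in(0,\frac12)$ be constants. Under the exponential time hypothesis, no algorithm with runtime $N^{O((\log N)^{1/2-\delta})}$ outputs a $\lambda$-approximation of rank $\beta k$ for fair low-rank approximation, even if every group is a single row.
\end{restatable}

The main difficulty is to decode a subspace $U$ that is much larger than the intended solution $V$ and need not resemble it. In our instances, $\dim V\approx\rho d$ for $\rho\approx\frac{1}{2\beta}$, while $U$ may fill half of $\mathbb{R}^d$. We therefore decode from the projection $\bP$ onto $U^\perp$. Since $\tr\bP\ge\frac d2$, many standard basis vectors $\be$ have $\|\bP\be\|_2^2$ at least about $\frac12$.

Suppose that $V$ is known to contain $\sqrt{\rho}\,\be+\bz$, where $\bz$ is one of a family of candidate unit vectors orthogonal to $\be$. If $\bP\be$ is almost orthogonal to every candidate, then $V$ captures about a $\frac\rho2$ fraction of the squared norm of $\bP\be$, whichever candidate is correct. Meanwhile, $U$ captures none of it. Our instance contains every point of a fine grid whose error can be bounded in this way without knowing $V$. Hence a good subspace $U$ must make $\bP\be$ correlate with some candidate, and this lets us list decode.

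The grid has size exponential in $d$, so the reduction is useful only if the candidates encode far more than $d$ bits in total. We arrange this using affine planes of order $p$, with $d\approx p^2$. Each of roughly $p^2$ lines stores roughly $p$ bits of a Label Cover assignment, for a total of roughly $d^{3/2}$ bits. The candidates for one coordinate depend only on the lines through one point. To enforce consistency between different coordinates, we apply the same test to sums of several basis vectors and use the linearity of $\bP$.

\paragraph{Matching upper bound.}
A folklore rounding of the standard semidefinite relaxation shows that the trade-off in Theorem~\ref{thm:main} has the right order.

\begin{restatable}{theorem}{thmsdp}\label{thm:sdp}
Given an integer $t\ge k$, a $\left(1+\frac{k}{t+1-k}\right)$-approximation of rank $t$ can be computed in polynomial time.
\end{restatable}

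Thus for every constant $\eps\in(0,\frac14)$, the factor by which a polynomial-time $(1+\eps)$-approximation must increase the rank lies between $\frac{1}{4\eps}$ and $1+\frac1\eps$. Our reduction also allows $\beta$ to grow, which settles the order of the best guarantee at the rank used in \cite{SVWZ24}.

\begin{restatable}{corollary}{corsource}\label{cor:source}
Let $C>0$ be a constant and let $L=(\log\log k)(\log^2d)$. For sufficiently large $k$, a $(1+O(1/L))$-approximation of rank $CLk$ can be computed in polynomial time. Under the exponential time hypothesis, a $\left(1+\frac{1}{100CL}\right)$-approximation of rank $CLk$ cannot.
\end{restatable}

\paragraph{Quasi-polynomial time.}
Finally, we explain why Theorem~\ref{thm:main} is not an NP-hardness result.

\begin{restatable}{theorem}{thmquasi}\label{thm:quasi}
Given $\eps\in(0,1)$, there exists an algorithm that outputs a $(1+\eps)$-approximation of rank $(1+\eps)k$ with probability at least $\frac23$. Its runtime is $2^{\poly(1/\eps)\log^2(2\ell)}\cdot\poly(N)$.
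\end{restatable}

Consequently, for constants $\beta,\lambda>1$, the problem in Theorem~\ref{thm:main} is not NP-hard unless NP has randomized quasi-polynomial time algorithms. Under the exponential time hypothesis, it is not solvable in polynomial time either.

\subsection{Related Work}
Fair PCA was studied by \cite{STMSV18}, who used a semidefinite relaxation to match the rank-$k$ optimum with $k+\ell-1$ dimensions. This was improved to $k+O(\sqrt\ell)$ dimensions by \cite{TSSMV19}, who also showed that the exact max-min variance problem is NP-hard for $k=1$. Worst-case objectives across several domains are studied in \cite{FRBP26}. The closest work to ours is \cite{SVWZ24}, discussed above.

When every group is a single row, $\sqrt{\OPT_k}$ is the Kolmogorov $k$-width, or outer $(d-k)$-radius, of a symmetric point set. For this case, \cite{VVYZ07} gave an $O(\sqrt{\log\ell})$-approximation by semidefinite programming, and \cite{HV04} gave approximation schemes for fixed $k$. Semidefinite approximations of widths have recently been applied in statistics~\cite{LN26}. Hardness results for radii and for the related $L_p$ objectives appear in \cite{BGK00,VVYZ07,DTV11}. These compare subspaces of equal dimension. We are not aware of an earlier result that excludes an approximation scheme when the rank may grow by an arbitrary constant factor.

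Our reduction uses the idea of \emph{birthday repetition}~\cite{AIM14}, in which the variables of a constraint system are grouped into blocks large enough that random blocks share constraints. This idea has given quasi-polynomial lower bounds for Nash equilibria~\cite{BKW15} and the VC dimension~\cite{MR17}, among other problems. We also use the Gilbert--Varshamov construction and a Johnson-type bound on list sizes. The new ingredients are the geometric test and the encoding of an assignment as a subspace. The random rounding in Theorem~\ref{thm:quasi} is in the spirit of semidefinite rank reduction~\cite{SYZ08}.

\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, use bold letters for vectors and matrices, and take logarithms in base $2$. For matrices, $\ip{\bM}{\bX}=\tr(\bM^\top\bX)$, and $\preceq$ is the semidefinite order. We identify a finite set $T\subset\mathbb{R}^d$ with the instance that has one group for each point, so that $\cost(U)=\max_{\bx\in T}\dist(\bx,U)^2$. The lower bound is in the Turing model. In the algorithms, as in \cite{TSSMV19}, we suppress the numerical error of convex programming and of eigenvalue computations.

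We use two standard Chernoff bounds for a sum $Z$ of independent indicators. If $\mathbb{E}Z\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. If $\mathbb{E}Z\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

\begin{hypothesis}[Exponential time hypothesis~\cite{IP01,IPZ01}]\label{hyp:eth}
Satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.
\end{hypothesis}

Our reduction is deterministic. It also rules out randomized algorithms under the randomized version of the hypothesis.

A \emph{Label Cover} instance consists of a bipartite graph, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling $\sigma$ of the vertices satisfies $e$ if $\pi_e(\sigma(v))=\sigma(v')$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. A partial labeling is \emph{consistent} if it satisfies every edge with both endpoints in its domain.

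\begin{theorem}[\cite{MR10}; see also Theorem 10 in \cite{MR17}]\label{thm:pcp}
For every $\nu=\nu(n)>0$, a 3-CNF formula with $n$ clauses can be mapped, in time polynomial in $n$ and $|\Sigma|$, to a Label Cover instance on a biregular graph with at most $n^{1+o(1)}\poly(1/\nu)$ edges and $\log|\Sigma|\le\poly(1/\nu)$. The instance has value $1$ if the formula is satisfiable, and value at most $\nu$ otherwise.
\end{theorem}

\section{Bicriteria Socially Fair Low-Rank Approximation}

\subsection{Lower Bounds}
In this section, we prove the following reduction and then derive Theorem~\ref{thm:main} from it.

\begin{theorem}\label{thm:reduction}
Suppose we are given a Label Cover instance with $m$ edges, maximum degree $r$, and no isolated vertices, together with a rational $\beta\ge1$ and an integer $q\ge10$. Suppose that $\beta,q,r,\log|\Sigma|\le m^{o(1)}$ and that $m$ is sufficiently large. Then in deterministic time $2^{m^{2/3+o(1)}}$, we can compute integers $k\le d$, both of size $m^{2/3\pm o(1)}$, and a finite set $T\subset\mathbb{Q}^d$ such that:
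\begin{enumerate}
\item If the value is $1$, then $\OPT_k\le1$.
\item If the value is at most $\nu=\frac{1}{128q^{11}}$, then $\cost(U)\ge1+\frac{1}{4\beta}-\frac{23}{q}$ for every subspace $U$ with $\dim U\le\beta k$.
\end{enumerate}
\end{theorem}

\subsubsection{Construction}
\paragraph{Parameters.}
Set
\[
\gamma=\frac1q,\qquad K=8q^7,\qquad R=12q^2,\qquad
H=\lceil64\beta q^2\log|\Sigma|\rceil,\qquad g=512rq^4H.
\]
By Bertrand's postulate, there is a prime $p$ with $Hmg\le p^3\le8Hmg$. Set
\[
\Delta=\Big\lfloor\frac{p}{2\beta}\Big\rfloor,\qquad
\rho=\frac{\Delta}{p-1},\qquad
b=\frac{p}{4q^2\log|\Sigma|},\qquad
\theta=\frac{g}{2q^2p}.
\]
The numbers $K,R,H,g$ are $m^{o(1)}$, whereas $p$ and $b$ are $m^{1/3\pm o(1)}$. Thus for large $m$, we have $g\le p$, $\frac{p}{4\beta}\le\Delta\le\frac p2$, and $\frac{1}{2\beta}-\gamma\le\rho\le1$.

\paragraph{Points, lines, and coordinates.}
Take $K$ disjoint copies of the affine plane $\mathbb{F}_p^2$ and fix a set of $\Delta$ slopes. From now on, a \emph{line} means a line in one of the copies with one of these slopes. Each copy has $\Delta p$ lines, each line has $p$ points, and each point lies on $\Delta$ lines. Two distinct lines through a point have no other point in common.

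The coordinates of our instance are the pairs $\alpha=(u,s)$, where $u$ is a point in one of the copies and $s\in\mathbb{Z}_R$. We say that $\alpha$ lies in the copy of $u$ and on the lines through $u$, and we write $\be_\alpha$ for the corresponding basis vector. The dimension and the rank parameter are
\[
d=Kp^2R,\qquad k=K\Delta pR\le\frac{d}{2\beta}.
\]

\paragraph{Placing vertices on lines.}
A \emph{placement} assigns to every Label Cover vertex a sequence of $g$ lines in each copy. Let $B(j)$ be the set of vertices assigned to the line $j$, and let $B(J)=\bigcup_{j\in J}B(j)$ for a set $J$ of lines. We first show that each line can hold few vertices, while the lines through any two points in different copies see many edges.

\begin{lemma}\label{lem:placement}
In time $2^{O(p)}$, we can compute a placement with the following properties.
\begin{enumerate}
\item Every line $j$ satisfies $|B(j)|\le b$.
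\item Let $u,u'$ be points in different copies. Let $J$ and $J'$ be sets of at least $\gamma^2\Delta$ lines through $u$ and $u'$, respectively. Then at least $m\theta^2/4$ edges $(v,v')$ satisfy $v\in B(J)$ and $v'\in B(J')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all lines independently and uniformly from their copies. There are at most $2m$ vertices, so
\[
\mathbb{E}|B(j)|\le\frac{2mg}{\Delta p}\le\frac{8\beta mg}{p^2}\le\frac{8\beta p}{H}\le\frac b2.
\]
Hence each of the at most $Kp^2$ lines violates the first property with probability at most $e^{-b/6}$.

For the second property, partition the edges into $r$ matchings by K\H{o}nig's theorem. Call a matching large if it has at least $\frac{m}{2r}$ edges. The large matchings contain at least $\frac m2$ edges in total. Fix $J$, $J'$, and a large matching $M$. A vertex belongs to $B(J)$ with probability at least
\[
1-\left(1-\frac{\gamma^2}{p}\right)^g\ge\frac{g\gamma^2}{2p}=\theta,
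\]
and the same holds for $B(J')$. Thus the edges $(v,v')\in M$ satisfy $v\in B(J)$ and $v'\in B(J')$ independently, each with probability at least $\theta^2$. Moreover,
\[
|M|\theta^2\ge\frac{mg^2}{8rq^4p^2}=\frac{64Hmg}{p^2}\ge8p.
\]
So with probability at least $1-e^{-p}$, at least $|M|\theta^2/2$ edges of $M$ do so. If this holds for every large matching, then the second property holds for $J$ and $J'$. There are at most $r(Kp^2)^24^\Delta\le rK^2p^42^p$ choices of $(M,J,J')$. Therefore the failure probabilities for both properties sum to $o(1)$.

To derandomize, fix the lines of one vertex at a time so that the sum of the conditional failure probabilities does not increase. This sum has $2^{O(p)}$ terms, each of which is a binomial tail that can be computed exactly. Each vertex has $(\Delta p)^{gK}=2^{m^{o(1)}}$ options.
\end{proof}

\paragraph{Encoding labels.}
We next need a code whose words remain far apart when they are shifted by constants.

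\begin{lemma}\label{lem:code}
In time $R^{O(p)}$, we can compute $\calC\subseteq\mathbb{Z}_R^p$ with $|\calC|\ge|\Sigma|^b$ such that for distinct $c,c'\in\calC$, no element of $\mathbb{Z}_R$ appears more than $\gamma^2p/2$ times in $c-c'$.
\end{lemma}
\begin{proof}
Let $h=\lfloor\gamma^2p/2\rfloor+1$. For a fixed $c$, the fraction of words $c'$ such that some element appears at least $h$ times in $c-c'$ is at most
\[
R\binom phR^{-h}\le R\left(\frac{2eq^2}{R}\right)^h\le R\,2^{-h}.
\]
Choosing words greedily therefore gives $|\calC|\ge2^h/R\ge2^{p/(4q^2)}=|\Sigma|^b$.
\end{proof}

For each line $j$, fix an injection from the labelings $\Sigma^{B(j)}$ into $\calC$, and index the $p$ positions of a codeword by the points of $j$. If $\alpha=(u,s)$ lies on $j$ and $\omega\in\Sigma^{B(j)}$ has codeword $c$, define the unit vector
\[
\bphi_{\alpha,j}(\omega)=\frac{1}{\sqrt{p-1}}\sum_{u'\in j\setminus\{u\}}\be_{(u',\,s+c(u')-c(u))}.
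\]
For two distinct labelings with codewords $c$ and $c'$, the terms for $u'$ coincide exactly when $c(u')-c'(u')=c(u)-c'(u)$. By Lemma~\ref{lem:code}, this holds for at most $\gamma^2p/2-1$ points $u'\ne u$. Hence
\begin{equation}\label{eq:incoherent}
0\le\ip{\bphi_{\alpha,j}(\omega)}{\bphi_{\alpha,j}(\omega')}\le\frac{\gamma^2}{2}\qquad\text{for }\omega\ne\omega'.
\end{equation}
If a partial labeling $\sigma$ is defined on $B(j)$ for every line $j$ through $\alpha$, we write $\sigma_j$ for its restriction to $B(j)$ and set
\[
\bz_\alpha(\sigma)=\frac{1}{\sqrt\Delta}\sum_{j\text{ through }\alpha}\bphi_{\alpha,j}(\sigma_j).
\]
The summands have disjoint supports. Thus $\bz_\alpha(\sigma)$ is a unit vector, which is orthogonal to $\be_\alpha$ and supported in the copy of $\alpha$.

\paragraph{Tests.}
A \emph{test} is a tuple $S=(\alpha_1,\ldots,\alpha_q)$ of coordinates in distinct copies. A \emph{view} of $S$ is a consistent partial labeling $\sigma$ whose domain is the union of $B(j)$ over all lines $j$ through the coordinates of $S$. Define
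\[
\be_S=\frac{1}{\sqrt q}\sum_{i\in[q]}\be_{\alpha_i},\qquad
\bz_S(\sigma)=\frac{1}{\sqrt q}\sum_{i\in[q]}\bz_{\alpha_i}(\sigma),\qquad
\by_S(\sigma)=\frac{\sqrt\rho\,\be_S+\bz_S(\sigma)}{\sqrt{1+\rho}}.
\]
Then $\be_S$ and $\bz_S(\sigma)$ are orthonormal, so $\by_S(\sigma)$ is a unit vector. Finally, let
\[
D_S(\bx)=\max_{\sigma\text{ a view of }S}\dist\big(\bx,\mathrm{span}(\by_S(\sigma))\big),
\]
with $D_S=0$ if $S$ has no view. The function $D_S$ is $1$-Lipschitz and positively homogeneous. The reduction is given in Algorithm~\ref{alg:reduction}.

\begin{algorithm}[H]
\caption{Reduction from Label Cover to fair low-rank approximation}
\label{alg:reduction}
\begin{algorithmic}[1]
\REQUIRE Label Cover instance, parameters $\beta$ and $q$
\ENSURE Point set $T\subset\mathbb{Q}^d$, rank parameter $k$
\STATE Compute the placement of Lemma~\ref{lem:placement} and the code of Lemma~\ref{lem:code}
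\STATE $\Gamma\gets\{\bx\in\frac{1}{qd}\mathbb{Z}^d:\|\bx\|_2\le2\}$
\STATE $T\gets\{\bx\in\Gamma:D_S(\bx)\le1\text{ for some test }S\}$
\STATE Return $T$ and $k$
\end{algorithmic}
\end{algorithm}

There are at most $(4qd+1)^d$ grid points, at most $d^q$ tests, and at most $|\Sigma|^{q\Delta b}\le2^{p^2}$ partial labelings to examine for each test. Each $\by_S(\sigma)$ is a multiple of an integer vector, so the condition $D_S(\bx)\le1$ can be checked in rational arithmetic. Thus the runtime is $2^{m^{2/3+o(1)}}$.

\subsubsection{Completeness}
\begin{lemma}\label{lem:complete}
If the Label Cover instance has value $1$, then $\OPT_k\le1$.
\end{lemma}
\begin{proof}
Let $\sigma$ satisfy all edges, and let $c_j$ be the codeword of $\sigma_j$. Let $V$ be the span of the $k$ vectors
\[
\bff_{j,s}=\sum_{u\in j}\be_{(u,\,s+c_j(u))},\qquad j\text{ a line},\ s\in\mathbb{Z}_R.
\]
If $\alpha=(u,s)$ lies on $j$, then $\bff_{j,s-c_j(u)}=\be_\alpha+\sqrt{p-1}\,\bphi_{\alpha,j}(\sigma_j)$. Summing over the $\Delta$ lines through $\alpha$ and dividing by $\sqrt{\Delta(p-1)}$ gives
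\[
\sqrt\rho\,\be_\alpha+\bz_\alpha(\sigma)\in V.
\]
For every test $S$, the labeling $\sigma$ restricts to a view of $S$, and the vector $\by_S$ of this view lies in $V$. Hence $\dist(\bx,V)\le D_S(\bx)$ for all $\bx$ and $S$. In particular, $\dist(\bx,V)\le1$ for all $\bx\in T$.
\end{proof}

\subsubsection{Soundness}
We now assume that the value is at most $\nu$. Fix a subspace $U$ with $\dim U\le\beta k\le\frac d2$, and let $\bP=\bI-\bP_U$, so that $\tr\bP\ge\frac d2$.

We first extract short lists of labels from the columns of $\bP$. For $\alpha=(u,s)$ and a line $j$ through $\alpha$, let $\bw_{\alpha,j}$ be obtained from $\bP\be_\alpha$ by zeroing all coordinates outside $(j\setminus\{u\})\times\mathbb{Z}_R$. These sets of coordinates are disjoint for different $j$, so
\begin{equation}\label{eq:mass}
\sum_{j\text{ through }\alpha}\|\bw_{\alpha,j}\|_2^2\le\|\bP\be_\alpha\|_2^2\le1.
\end{equation}
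Define
\[
\calL(\alpha,j)=\left\{\omega\in\Sigma^{B(j)}:|\ip{\bphi_{\alpha,j}(\omega)}{\bw_{\alpha,j}}|>\gamma\|\bw_{\alpha,j}\|_2\right\}.
\]
We say that $\alpha$ is \emph{heavy} for a partial labeling $\sigma$ if $\bz_\alpha(\sigma)$ is defined and $\sigma_j\in\calL(\alpha,j)$ for at least $\gamma^2\Delta$ lines $j$ through $\alpha$.

\begin{lemma}\label{lem:lists}
Every list satisfies $|\calL(\alpha,j)|\le2q^2$. Moreover, if $\bz_\alpha(\sigma)$ is defined and $\alpha$ is not heavy for $\sigma$, then $|\ip{\bz_\alpha(\sigma)}{\bP\be_\alpha}|\le2\gamma$.
\end{lemma}
\begin{proof}
Write $\calL=\calL(\alpha,j)$ and $\bw=\bw_{\alpha,j}$. If $\bw=0$, the list is empty. Otherwise, by \eqref{eq:incoherent}, the Gram matrix of the vectors $\bphi_{\alpha,j}(\omega)$ with $\omega\in\calL$ has spectral norm at most $1+\gamma^2|\calL|/2$. Therefore
\[
\gamma^2|\calL|\,\|\bw\|_2^2\le\sum_{\omega\in\calL}\ip{\bphi_{\alpha,j}(\omega)}{\bw}^2\le\left(1+\frac{\gamma^2|\calL|}{2}\right)\|\bw\|_2^2,
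\]
which gives $|\calL|\le2q^2$.

For the second claim, let $J$ be the set of lines through $\alpha$ with $\sigma_j\in\calL(\alpha,j)$, so that $|J|<\gamma^2\Delta$. By Cauchy--Schwarz and \eqref{eq:mass}, with sums over lines through $\alpha$,
\[
|\ip{\bz_\alpha(\sigma)}{\bP\be_\alpha}|
\le\frac{1}{\sqrt\Delta}\Big(\sum_{j\in J}\|\bw_{\alpha,j}\|_2+\gamma\sum_{j\notin J}\|\bw_{\alpha,j}\|_2\Big)
\le\sqrt{\frac{|J|}{\Delta}}+\gamma\le2\gamma.\qedhere
\]
\end{proof}

Call a pair of coordinates $(\alpha,\alpha')$ \emph{linked} if they lie in different copies and there is a consistent partial labeling for which both are heavy. The next lemma is the only place where we use the value of the Label Cover instance.

\begin{lemma}\label{lem:linked}
At most a $\gamma^3/2$ fraction of the $d^2$ ordered pairs of coordinates are linked.
\end{lemma}
\begin{proof}
Label each vertex $v$ independently, making all of the following choices uniformly. Choose a copy, then one of the $g$ lines assigned to $v$ in that copy, say $j$, and then one of the $pR$ coordinates $\alpha$ on $j$. Finally, choose $\omega\in\calL(\alpha,j)$ and give $v$ the label $\omega(v)$. If the list is empty, use an arbitrary label. By Lemma~\ref{lem:lists}, every triple $(\alpha,j,\omega)$ with $v\in B(j)$, $\alpha$ on $j$, and $\omega\in\calL(\alpha,j)$ is chosen by $v$ with probability at least
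\[
\kappa=\frac{1}{K\cdot g\cdot pR\cdot2q^2}=\frac{p}{2q^2gd}.
\]

Let $(\alpha,\alpha')$ be linked by the consistent partial labeling $\sigma$. Let $J$ be the set of lines $j$ through $\alpha$ with $\sigma_j\in\calL(\alpha,j)$, and define $J'$ in the same way for $\alpha'$. By Lemma~\ref{lem:placement}, there are at least $m\theta^2/4$ edges $(v,v')$ for which we can fix $j\in J$ and $j'\in J'$ with $v\in B(j)$ and $v'\in B(j')$. For such an edge, consider the event that $v$ chooses $(\alpha,j,\sigma_j)$ and $v'$ chooses $(\alpha',j',\sigma_{j'})$. It has probability at least $\kappa^2$, and it implies that the edge is satisfied, because $\sigma$ is consistent.

For a fixed edge, the events arising from different ordered pairs $(\alpha,\alpha')$ are disjoint. Let $Q$ be the number of linked ordered pairs. Since $\kappa\theta=\frac{1}{4q^4d}$, the expected number of satisfied edges is at least
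\[
Q\cdot\frac{m\theta^2}{4}\cdot\kappa^2=\frac{Qm}{64q^8d^2}.
\]
This expectation is at most $\nu m$, so $Q/d^2\le64q^8\nu=\gamma^3/2$.
\end{proof}

We now find a test $S$ for which $\bP\be_S$ is long and almost orthogonal to $\bz_S(\sigma)$ for all views at once.

\begin{lemma}\label{lem:test}
There exists a test $S$ such that $\|\bP\be_S\|_2^2\ge\frac12-2\gamma$ and $|\ip{\bz_S(\sigma)}{\bP\be_S}|\le4\gamma$ for every view $\sigma$ of $S$.
\end{lemma}
\begin{proof}
Choose coordinates $\alpha_1,\ldots,\alpha_q$ independently and uniformly, and consider three events:
\begin{enumerate}
\item[(a)] $\frac1q\sum_{i}\ip{\be_{\alpha_i}}{\bP\be_{\alpha_i}}\ge\frac12-\gamma$.
\item[(b)] For all $i\ne i'$, the coordinates $\alpha_i$ and $\alpha_{i'}$ lie in different copies, and the restriction of $\bP\be_{\alpha_i}$ to the copy of $\alpha_{i'}$ has norm at most $\gamma^2$.
\item[(c)] No two of the coordinates are linked.
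\end{enumerate}
The average in (a) lies in $[0,1]$ and has expectation $\frac{\tr\bP}{d}\ge\frac12$. Thus (a) holds with probability at least $\gamma$.

For (b), fix $i\ne i'$ and condition on $\alpha_i$. The copy of $\alpha_{i'}$ is uniform. It is the copy of $\alpha_i$ with probability $\frac1K$, and the restriction of $\bP\be_{\alpha_i}$ to it has expected squared norm at most $\frac1K$. By Markov's inequality and a union bound, (b) fails with probability at most $q^2(1+q^4)/K\le\gamma/4$. By Lemma~\ref{lem:linked}, (c) fails with probability at most $\binom q2\gamma^3/2\le\gamma/4$. Hence some $S=(\alpha_1,\ldots,\alpha_q)$ satisfies all three events, and it is a test by (b).

Expand $\|\bP\be_S\|_2^2=\frac1q\sum_{i,i'}\ip{\be_{\alpha_{i'}}}{\bP\be_{\alpha_i}}$. By (b), the terms with $i\ne i'$ contribute at most $\frac1q\cdot q^2\gamma^2=\gamma$ in absolute value. Together with (a), this gives the first claim.

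Now let $\sigma$ be a view, and expand $\ip{\bz_S(\sigma)}{\bP\be_S}=\frac1q\sum_{i,i'}\ip{\bz_{\alpha_{i'}}(\sigma)}{\bP\be_{\alpha_i}}$. Since $\bz_{\alpha_{i'}}(\sigma)$ is a unit vector supported in the copy of $\alpha_{i'}$, the terms with $i\ne i'$ again contribute at most $\gamma$ in absolute value. By (c), at most one $\alpha_i$ is heavy for $\sigma$, and its term with $i'=i$ contributes at most $\frac1q=\gamma$. By Lemma~\ref{lem:lists}, the remaining terms contribute at most $2\gamma$.
\end{proof}

It remains to turn this test into a point of $T$ that is far from $U$.

\begin{lemma}\label{lem:sound}
We have $\cost(U)\ge1+\frac{1}{4\beta}-23\gamma$.
\end{lemma}
\begin{proof}
Let $S$ be the test from Lemma~\ref{lem:test}. Let $a=\|\bP\be_S\|_2^2=\ip{\be_S}{\bP\be_S}\in[\frac12-2\gamma,1]$, and set
\[
\bx_0=\bP\be_S+\rho a\,\be_S.
\]
Then
\[
\|\bx_0\|_2^2=a+\rho(2+\rho)a^2,\qquad
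\|\bP\bx_0\|_2^2=a(1+\rho a)^2,\qquad
\ip{\bx_0}{\be_S}=(1+\rho)a.
\]
Let $\sigma$ be any view of $S$. Since $\bz_S(\sigma)$ is orthogonal to $\be_S$, the number $\xi=\ip{\bx_0}{\bz_S(\sigma)}$ equals $\ip{\bP\be_S}{\bz_S(\sigma)}$, and so $|\xi|\le4\gamma$. Therefore
\[
\ip{\bx_0}{\by_S(\sigma)}^2=\frac{\left(\sqrt\rho\,(1+\rho)a+\xi\right)^2}{1+\rho}\ge\rho(1+\rho)a^2-8\gamma a.
\]
Subtracting this from $\|\bx_0\|_2^2$ gives $D_S(\bx_0)^2\le a(1+\rho a+8\gamma)$. Hence the rescaled vector $\bx_1=\bx_0/\sqrt{a(1+\rho a+8\gamma)}$ satisfies $D_S(\bx_1)\le1$, $\|\bx_1\|_2\le1+\rho\le2$, and
\[
\|\bP\bx_1\|_2^2=\frac{(1+\rho a)^2}{1+\rho a+8\gamma}\ge1+\rho a-8\gamma.
\]

Let $\bx\in\frac{1}{qd}\mathbb{Z}^d$ be within distance $\gamma$ of $(1-\gamma)\bx_1$. Then $\|\bx\|_2\le2$ and $D_S(\bx)\le(1-\gamma)+\gamma=1$, so $\bx\in T$. Since $\|\bx-\bx_1\|_2\le3\gamma$ and $\|\bP\bx_1\|_2\le2$,
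\[
\cost(U)\ge\|\bP\bx\|_2^2\ge\|\bP\bx_1\|_2^2-12\gamma\ge1+\rho a-20\gamma.
\]
Finally, $\rho a\ge\frac\rho2-2\gamma\ge\frac{1}{4\beta}-3\gamma$.
\end{proof}

Lemma~\ref{lem:complete} and Lemma~\ref{lem:sound} prove Theorem~\ref{thm:reduction}. We now combine it with Theorem~\ref{thm:pcp}.

\thmmain*
\begin{proof}
Suppose such an algorithm exists. By increasing $\beta$ slightly, we may assume that it is rational. Choose a constant $q\ge10$ with $1+\frac{1}{4\beta}-\frac{23}{q}>\lambda$. Given a 3-CNF formula with $n$ clauses, apply Theorem~\ref{thm:pcp} with $\nu=\frac{1}{128q^{11}}$.

First suppose that one side of the graph has at most $n/(\log n\cdot\log|\Sigma|)$ vertices. Then we can decide whether the value is $1$ in time $2^{o(n)}$, by trying all labelings of that side and checking each vertex of the other side separately.

Otherwise, $m=n^{1\pm o(1)}$, and biregularity gives $r=n^{o(1)}$. Theorem~\ref{thm:reduction} then produces an instance with $\log N\le n^{2/3+o(1)}$. We run the algorithm on it and evaluate the cost of its output. The cost is at most $\lambda$ if the formula is satisfiable, and larger than $\lambda$ otherwise. The total runtime is
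\[
2^{n^{2/3+o(1)}}+2^{O((\log N)^{3/2-\delta})}\le2^{n^{1-2\delta/3+o(1)}}.
\]
In both cases we decide satisfiability in time $2^{o(n)}$, contradicting Hypothesis~\ref{hyp:eth}.
\end{proof}

\subsection{Polynomial-Time Bicriteria Algorithm}
Let $\bM_i=(\bA^{(i)})^\top\bA^{(i)}$, so that $\cost(U)=\max_i\ip{\bM_i}{\bI-\bP_U}$. We use the standard relaxation~\cite{VVYZ07,STMSV18,TSSMV19}
\begin{equation}\label{eq:sdp}
\mathsf{SDP}=\min\Big\{\max_{i\in[\ell]}\ip{\bM_i}{\bI-\bX}\ :\ 0\preceq\bX\preceq\bI,\ \tr\bX\le k\Big\}\le\OPT_k.
\end{equation}
Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of a feasible $\bX$. If $t<d$ and $U$ is spanned by the top $t$ eigenvectors, then comparing eigenvalues gives
\begin{equation}\label{eq:threshold}
(1-\mu_{t+1})(\bI-\bP_U)\preceq\bI-\bX.
\end{equation}

\thmsdp*
\begin{proof}
If $t\ge d$, output $\mathbb{R}^d$. Otherwise, output the span $U$ of the top $t$ eigenvectors of an optimal solution to \eqref{eq:sdp}. Since $\mu_{t+1}\le\frac{k}{t+1}$, inequality \eqref{eq:threshold} gives $\cost(U)\le\frac{t+1}{t+1-k}\cdot\mathsf{SDP}$.
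\end{proof}

\corsource*
\begin{proof}
The first claim is Theorem~\ref{thm:sdp} with $t=\lfloor CLk\rfloor$. For the second, repeat the proof of Theorem~\ref{thm:main} with $L_0=(\log\log n)(\log^2n)$, $\beta=\lceil CL_0\rceil$, and $q=184\beta$. Then $1/\nu$ and $\log|\Sigma|$ are polylogarithmic in $n$, so Theorem~\ref{thm:reduction} still applies, and its soundness bound is $1+\frac{1}{8\beta}$. For large $n$, we have $\sqrt n\le k\le d\le n$, and hence $L_0/8\le L\le L_0$. Therefore $CLk\le\beta k$ and $\frac{1}{100CL}<\frac{1}{8\beta}$.
\end{proof}

\subsection{Quasi-Polynomial-Time Bicriteria Algorithm}
We treat large and small values of $k$ separately. In both lemmas, $\eta\le\frac{1}{10}$ is the reciprocal of a positive integer.

\begin{lemma}\label{lem:large}
There exists a polynomial-time algorithm that outputs, with probability at least $\frac23$, a $(1+\eta)^2$-approximation of rank $\frac{k}{1-\eta}+O\left(\eta^{-4}\log\frac{\ell}{\eta}\right)$.
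\end{lemma}
\begin{proof}
Let $\bX$ be optimal for \eqref{eq:sdp}. Obtain $\bY$ from $\bI-\bX$ by replacing each eigenvalue below $\eta$ with $0$ and rounding every other eigenvalue up to a multiple of $\eta^2$. Then $0\preceq\bY\preceq\bI$, $\bY\preceq(1+\eta)(\bI-\bX)$, and $\tr(\bI-\bY)\le\frac{k}{1-\eta}$.

Let $s_0=\lceil8\eta^{-2}\ln(3\ell\eta^{-2})\rceil$. For each of the at most $\eta^{-2}$ distinct nonzero eigenvalues $\mu$ of $\bY$, let $E$ be its eigenspace and let $s=\lfloor\mu\dim E\rfloor$. If $s\ge s_0$, let $W_\mu$ be a uniformly random $s$-dimensional subspace of $E$. Otherwise, let $W_\mu=\{0\}$. Output $U=(\bigoplus_\mu W_\mu)^\perp$. Then $\dim U\le\tr(\bI-\bY)+s_0\eta^{-2}$, as required.

To bound the cost, fix $\mu$ with $s\ge s_0$ and write $f=\dim E$. For a unit vector $\bw\in E$, the product of $\|\bP_{W_\mu}\bw\|_2^2$ with an independent $\chi^2_f$ variable has distribution $\chi^2_s$. By Jensen's inequality,
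\[
\mathbb{E}\exp\left(xf\|\bP_{W_\mu}\bw\|_2^2\right)\le(1-2x)^{-s/2}\qquad\text{for }0\le x<\tfrac12.
\]
By convexity, the same bound holds for convex combinations of such variables. Apply it to the spectral decomposition of $\bP_E\bM_i\bP_E$, and use Markov's inequality with $x=\frac{\eta}{2(1+\eta)}$. This gives
\[
\Pr\left[\ip{\bM_i}{\bP_{W_\mu}}>(1+\eta)\frac sf\ip{\bM_i}{\bP_E}\right]\le e^{-s(\eta-\ln(1+\eta))/2}\le e^{-s\eta^2/8}.
\]
Since $s/f\le\mu$, a union bound over $i$ and $\mu$ shows that with probability at least $\frac23$, we have $\cost(U)\le(1+\eta)\max_i\ip{\bM_i}{\bY}\le(1+\eta)^2\OPT_k$.
\end{proof}

\begin{lemma}\label{lem:small}
A $\frac{1+\eta}{1-\eta}$-approximation of rank $k$ can be computed in time $2^{k^2\poly(1/\eta)}\cdot\poly(N)$.
\end{lemma}
\begin{proof}
Assume $k<d$. The proof of Theorem~\ref{thm:sdp} shows that $\mathsf{SDP}\le\OPT_k\le(k+1)\mathsf{SDP}$. By trying $O(\eta^{-1}\log(2k))$ values and keeping the best output, we may assume that we know $\tau\in[\OPT_k,(1+\eta)\OPT_k]$.

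We search a tree of convex sets. The root is the set of feasible points of \eqref{eq:sdp} with objective at most $\tau$. At a nonempty node $\calK$, let $\bX\in\calK$ have minimum Frobenius norm. If its $(k+1)$-st eigenvalue is at most $\eta$, output the span of its top $k$ eigenvectors, which has cost at most $\frac{\tau}{1-\eta}$ by \eqref{eq:threshold}. Otherwise, let $E$ be the span of its top $k+1$ eigenvectors. For each $\bw$ in a $\sqrt{\eta/2}$-net of the unit sphere of $E$, create the child $\{\bX'\in\calK:\bw^\top\bX'\bw\le\eta/2\}$. There are $(1/\eta)^{O(k)}$ children.

Let $\bX'$ be the minimizer at a nonempty child. Since $\bw^\top\bX\bw>\eta$, we have $\|\bX'-\bX\|_F\ge\eta/2$. As $\bX$ has minimum norm in a convex set containing $\bX'$,
\[
\|\bX'\|_F^2\ge\|\bX\|_F^2+\|\bX'-\bX\|_F^2\ge\|\bX\|_F^2+\eta^2/4.
\]
Every feasible point has squared Frobenius norm at most $k$, so the tree has depth $O(k/\eta^2)$.

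Finally, let $V$ be an optimal subspace. The root contains $\bP_V$. Since $\dim E>k$, some unit vector of $E$ is orthogonal to $V$, and a nearest net point $\bw$ satisfies $\bw^\top\bP_V\bw\le\eta/2$. Thus every branching node that contains $\bP_V$ has a child that contains it, and the search produces an output.
\end{proof}

\thmquasi*
\begin{proof}
Let $\eta=1/\lceil10/\eps\rceil$. If $k\ge C\eta^{-5}\log\frac\ell\eta$ for a sufficiently large absolute constant $C$, apply Lemma~\ref{lem:large}. Otherwise, apply Lemma~\ref{lem:small}.
\end{proof}

The instances of Theorem~\ref{thm:main} have exponentially many groups in terms of $k$. Lemma~\ref{lem:large} shows that this is necessary: for constants $\beta,\lambda>1$, any hard instance must have $k=O(\log(2\ell))$.

\section{Conclusion}
We showed that under the exponential time hypothesis, the rank needed for a polynomial-time $(1+\eps)$-approximation to socially fair low-rank approximation is $\Theta(k/\eps)$, although rank $(1+\eps)k$ suffices in quasi-polynomial time. In particular, no constant-factor increase in the rank admits a polynomial-time approximation scheme.

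Three gaps remain. First, as $\eps\to0$, we determine the constant in front of $k/\eps$ only to lie between $\frac14$ and $1$. Second, below the threshold, the optimal runtime lies between $N^{(\log N)^{1/2-o(1)}}$ and $N^{O(\log N)}$. Third, as $\beta$ approaches $1$, the guarantee of Theorem~\ref{thm:sdp} grows like $\frac{1}{\beta-1}$ while our lower bound stays bounded. It would be interesting to know whether an absolute constant factor is achievable in polynomial time for every fixed $\beta>1$.

\end{document}
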